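\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\V}{\mathbf V}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathbf M}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\br}{\mathbf r}
\newcommand{\bz}{\mathbf z}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\blambda}{\bm{\lambda}}
\newcommand{\bLambda}{\bm{\Lambda}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\OR}{\mathrm{OR}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Identifiability of Blockwise Mixed Membership Models:\\ A Short Proof and the Exact Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The blockwise mixed membership model (BM$^3$) splits multivariate longitudinal measurements into $B$ unknown blocks, each governed by one of $K$ latent profiles. The main theorem of \citet{kang2024} asserts that, under a rank condition, the distribution of the data determines the blocks, the profiles and the Dirichlet parameters. We give a short, self-contained proof that does not use Kruskal's theorem. It consists of (i) a rank computation for matrices, (ii) a comparison of one odds ratio with $1$, and (iii) the second moments of the Dirichlet distribution. No condition is placed on the competing parameters. The proof covers every $K$ when $B\ge4$, and hence every model with at least two symptom groups and two periods. It also covers $B=3$ with $K\ne4$, and $B=2$ with $K$ prime. The original statement does not restrict $(B,K)$, but we show by explicit examples that it is false for every other pair with $K\ge2$. The theorem is thus proved for exactly the pairs $(B,K)$ for which it is true.
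\end{abstract}

\section{Introduction}
\subsection{Background}
A patient with Parkinson's disease may be severely affected in one clinical domain and nearly normal in another, and the pattern may change with time. Grade of Membership models \citep{woodbury1978,erosheva2007} allow for this by giving each measurement its own latent label. \citet{gu2023} let groups of variables share a label, and \citet{kang2024} carried that idea to longitudinal data with the {\it blockwise mixed membership model} (BM$^3$), where a label is shared by a block of symptoms and visits. The estimated blocks are read as syndromes and disease periods, which is justified only if the distribution of the data determines them. Theorem~1 of \citet{kang2024}, their main theoretical result, asserts that it does.

The closest earlier result is Theorem~2 of \citet{gu2023}, which has the same hypotheses. Their route is to unfold the probability tensor into one mode per group, concatenate it into a three-way tensor, and apply the uniqueness theorem of \citet{kruskal1977} in the manner of \citet{allman2009}. We did not have access to the supplement containing the proof of \citet{kang2024}, so our comparisons of method refer to this route.

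\subsection{Challenges in Identifying the Block Structure}\label{sec:challenges}
A BM$^3$ with $B$ blocks and $K$ profiles is a mixture of $K^B$ product distributions, and a proof of identifiability has three tasks. First, it must recover the components and weights of the mixture. Kruskal's theorem does this, but its difficulty lies in handling linearly dependent factors, which the hypotheses here exclude.

Second, the components come as an unordered list, from which the blocks must be found. Related work does so under conditions on individual items. \citet{kivva2021} count the components of marginal mixtures, under an assumption that would require every conditional probability table here to have distinct columns. \citet{gu2025} uses ranks of unfolded tensors, and would require every table to have full column rank. The hypotheses of \citet{kang2024} are weaker. For instance, with $K=4$ a label consists of two bits, and each item may depend on just one of them. Any pairing of the $2B$ bits into blocks then yields the same list of components. A correct proof must therefore use the weights.

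Third, the $K$ labels must be matched across blocks, and the Dirichlet parameters must be recovered.

\subsection{Our Contributions}
We carry out all three tasks in about two pages, without invoking any identifiability or tensor decomposition theorem. The new idea concerns the second task. We arrange the items in a table whose rows are the true blocks and whose columns are the blocks of a competing model. Under Dirichlet weights, a certain odds ratio exceeds $1$ exactly when two labels are tied. Reading this fact once by rows and once by columns, and then counting, shows that the two partitions coincide. The count also points to the small cases in which the theorem fails, and we give a counterexample for each.

The other ingredients are known. Splitting the items into three conditionally independent sets follows \citet{allman2009} and \citet{gu2023}. Kruskal's theorem is replaced by Lemma~\ref{lem:mixture}, the easiest case of Jennrich's uniqueness theorem \citep{harshman1970}. We prove it in one paragraph by a rank argument found, for example, in \citet{kiraly2012} and \citet[Appendix~B]{koiran2025}. Counting components on subsets of items is in the spirit of \citet{kivva2021}, and recovering Dirichlet parameters from second moments is standard.

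We set up the model in Section~\ref{sec:model} and state the results in Section~\ref{sec:id}. The counterexamples are described in Section~\ref{sec:examples}, and Section~\ref{sec:discussion} offers closing remarks. Complete proofs follow in the Supplementary Material, which is part of this document.

\section{Blockwise Mixed Membership Model}\label{sec:model}
\subsection{Notation and Setup}
Write $[M]=\{1,\ldots,M\}$. A subject is assessed on $p$ symptoms at $T$ visits. We call each symptom--visit pair an {\it item} and number the items by $j\in[J]$, where $J=pT$. The response $y_j$ takes values in $[d_j]$, with $d_j\ge2$. There are $K\ge2$ extreme profiles. Under profile $k$, the distribution of $y_j$ is the probability vector $\blambda_{j,k}$, which is the $k$th column of a $d_j\times K$ table $\bLambda_j$. Let $\bLambda=(\bLambda_j)_{j\in[J]}$. The symbol $\otimes$ stands for the Kronecker product. The Khatri--Rao product $\bigodot_{j\in\A}\bLambda_j$ is the matrix whose $k$th column is $\bigotimes_{j\in\A}\blambda_{j,k}$.

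\subsection{Block Structure and Mixture Representation}
The items are partitioned into blocks $\A_1,\ldots,\A_B$. With $G$ symptom groups and $R$ periods we have $B=GR$, but the partition may be arbitrary. Let $\V$ be its $J\times B$ indicator matrix, and let $b(j)$ be the block containing item $j$.

A subject draws $\bpi\sim\text{Dirichlet}(\balpha)$, where $\balpha\in(0,\infty)^K$, and then draws labels $z_1,\ldots,z_B\in[K]$ independently from $\bpi$. Given the labels, the responses are independent and $y_j$ has distribution $\blambda_{j,z_{b(j)}}$. Integrating out $\bpi$, the distribution of $(y_1,\ldots,y_J)$ under $\btheta=(\V,\bLambda,\balpha)$ is
\begin{equation}\label{eq:model}
\mathbb P_{\btheta}=\sum_{\bz\in[K]^B}\phi(\bz)\bigotimes_{j=1}^J\blambda_{j,z_{b(j)}},
\qquad
\phi(\bz)=\frac{\prod_{k=1}^K(\alpha_k)_{N_k(\bz)}}{(\alpha_0)_B}>0.
\end{equation}
Here $\alpha_0=\sum_k\alpha_k$, $N_k(\bz)$ is the number of blocks with label $k$, and $(a)_n=a(a+1)\cdots(a+n-1)$, with $(a)_0=1$. The parameter space $\mathcal T$ consists of all such $\btheta$ with the given $B$, $K$ and $d_1,\ldots,d_J$. Empty blocks and rank-deficient tables are allowed in $\mathcal T$.

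\section{Model Identifiability}\label{sec:id}
Renumbering the blocks or the profiles leaves \eqref{eq:model} unchanged. Identifiability means that there is no other ambiguity.

\begin{definition}[Strict Identifiability]
A parameter $\btheta\in\mathcal T$ is strictly identifiable if every $\overline\btheta\in\mathcal T$ with $\mathbb P_{\overline\btheta}=\mathbb P_{\btheta}$ is obtained from $\btheta$ by a permutation of the $B$ blocks and a single permutation of the $K$ profiles.
\end{definition}

Since $\overline\btheta$ ranges over all of $\mathcal T$, this property passes to every submodel, such as those with consecutive periods or time-invariant tables. The hypotheses of Theorem~1 of \citet{kang2024} are the following.
\begin{itemize}
\item[(C1)] Each block $\A_b$ is a disjoint union of sets $\A_b^{(1)},\A_b^{(2)},\A_b^{(3)}$ such that $\bigodot_{j\in\A_b^{(m)}}\bLambda_j$ has rank $K$ for $m=1,2,3$.
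\item[(C2)] Each table $\bLambda_j$ has at least two different columns.
\end{itemize}
Condition (C2) cannot hold when $K=1$, so nothing was lost by taking $K\ge2$.

\begin{theorem}[Strict Identifiability]\label{thm:main}
Suppose that $B\ge4$, or that $B=3$ and $K\ne4$, or that $B=2$ and $K$ is prime. Then every $\btheta=(\V,\bLambda,\balpha)$ satisfying {\rm(C1)} and {\rm(C2)} is strictly identifiable.
\end{theorem}

\citet{kang2024} state this conclusion without a restriction on $(B,K)$. The restriction holds automatically when $G\ge2$ and $R\ge2$. Our next result shows that no proof can weaken it.

\begin{theorem}[Sharpness]\label{thm:sharp}
Suppose that $B=1$, or that $B=2$ and $K$ is composite, or that $(B,K)=(3,4)$. Then there is a BM$^3$ whose parameter satisfies {\rm(C1)} and {\rm(C2)} and is not strictly identifiable.
\end{theorem}

With two or more blocks, the failures concern only special tables. The proof of Theorem~\ref{thm:main} gives the following at little extra cost. Part (c) is the generic identifiability result of \citet[Theorem~2]{kang2024} for $B\ge2$.

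\begin{corollary}[Identifiability for Arbitrary $K$]\label{cor:generic}
Let $B\ge2$.
\begin{itemize}
\item[\rm(a)] If {\rm(C1)} holds and $\V$ is known, then $\mathbb P_{\btheta}$ determines $(\bLambda,\balpha)$ up to a permutation of the profiles.
\item[\rm(b)] If {\rm(C1)} and {\rm(C2)} hold and each block contains an item whose table has more than $K/2$ distinct columns, then $\btheta$ is strictly identifiable.
\item[\rm(c)] If each block is a disjoint union of three sets with $\prod_{j\in\A_b^{(m)}}d_j\ge K$ for $m=1,2,3$, then $\btheta$ is strictly identifiable for Lebesgue almost every $\bLambda$ and every $\balpha$.
\end{itemize}
\end{corollary}

\section{Examples of Nonidentifiability}\label{sec:examples}
The examples behind Theorem~\ref{thm:sharp} lie in the most basic form of the model. They have $T=3$ visits, one period, $G=B$ symptom groups, positive time-invariant tables, and $\balpha=(1,\ldots,1)$. Each symptom $s$ {\it reads} a feature $f_s(k)$ of its block's label $k$. By this we mean that the response equals $f_s(k)$ with probability $1/2$, and is otherwise drawn uniformly from the range of $f_s$.

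\medskip\noindent
{\bf Setting I} ($B=1$). A single symptom reads the whole label. The competing parameter replaces $\balpha$ by $2\balpha$.

\medskip\noindent
{\bf Setting II} ($B=2$ and $K=K_1K_2$ with $K_1,K_2\ge2$). The labels are the pairs in $[K_1]\times[K_2]$. Symptoms $1$ and $3$ read the first coordinate, and symptoms $2$ and $4$ read the second. The true groups are $\{1,2\},\{3,4\}$ and the competing groups are $\{1,4\},\{2,3\}$.

\medskip\noindent
{\bf Setting III} ($B=3$ and $K=4$). The labels are the binary words $000,011,101,110$. There are six symptoms, and symptom $s$ reads coordinate $s$ modulo $3$. The true groups are $\{1,2\},\{3,4\},\{5,6\}$ and the competing groups are $\{2,3\},\{4,5\},\{6,1\}$.

\medskip
In Settings II and III the two parameters share $\bLambda$ and $\balpha$ and differ only in the grouping. In every setting both parameters satisfy (C1) and (C2), so imposing these conditions on the competitor would not rescue the statement.

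\section{Discussion}\label{sec:discussion}
The proof separates the roles of the assumptions. Condition (C1) determines the mixture, and the Dirichlet weights determine how its components are organized into blocks. Condition (C2) only excludes items that carry no information and could be placed in any block. The sizes $(B,K)=(8,3)$ and $(4,4)$, used by \citet{kang2024} in their data analysis and estimation experiments, are within the range of Theorem~\ref{thm:main}. Settings II and III also apply to the recovery of the grouping in Theorem~2 of \citet{gu2023}, whose model includes the Dirichlet case.

Two questions remain. One is to describe the non-Dirichlet membership distributions for which (C1) and (C2) determine the blocks. The other is to treat periods that vary across latent subpopulations, an extension used by \citet{kang2024} that falls outside model \eqref{eq:model} and their identifiability theorem.

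\section*{Supplementary Material}

\subsection*{S.1\quad Proof of Theorem~\ref{thm:main}}
Let $\btheta$ satisfy (C1) and (C2), and let $\overline\btheta\in\mathcal T$ have $\mathbb P_{\overline\btheta}=\mathbb P_{\btheta}$. A bar marks every object belonging to $\overline\btheta$.

\subsubsection*{Step 1: The two mixtures have the same components and weights}

\begin{lemma}\label{lem:mixture}
Suppose that
\[
\sum_{h=1}^H\phi_h\,\bp_h\otimes\bq_h\otimes\br_h=\sum_{h=1}^H\overline\phi_h\,\overline\bp_h\otimes\overline\bq_h\otimes\overline\br_h,
\]
where all weights are positive and all vectors are probability vectors. If each of the families $(\bp_h)$, $(\bq_h)$, $(\br_h)$ is linearly independent, then the two sides have the same components and weights, up to order.
\end{lemma}

\begin{proof}
Put $\M_h=\bp_h\bq_h^\top$ and $\overline\M_h=\overline\bp_h\overline\bq_h^\top$. The rank of
\[
\sum_h t_h\M_h=(\bp_1\mid\cdots\mid\bp_H)\,\mathrm{diag}(t_1,\ldots,t_H)\,(\bq_1\mid\cdots\mid\bq_H)^\top
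\]
is the number of nonzero $t_h$. In particular, the $\M_h$ are linearly independent. Apply to the third factor of the assumed identity a linear functional that is $1$ at $\br_h$ and $0$ at every other $\br_{h'}$. This puts $\M_h$ in the span of $\overline\M_1,\ldots,\overline\M_H$, so the two families of $H$ matrices are bases of the same space. Each $\overline\M_h$ has rank one and is therefore a multiple of a single $\M_{h'}$. The multiple is $1$, as the entries of both matrices sum to $1$. Reorder so that $\overline\M_h=\M_h$ for all $h$. Comparing coefficients in this basis gives $\overline\phi_h\overline\br_h=\phi_h\br_h$. Summing entries gives $\overline\phi_h=\phi_h$, and then $\overline\br_h=\br_h$.
\end{proof}

Split the items into the three sets $\bigcup_b\A_b^{(m)}$, $m=1,2,3$. Every component of either mixture is a product over items, so it is a product over these three sets. Under $\btheta$, the $K^B$ factors belonging to the $m$th set are the columns of $\bigotimes_b\bigl(\bigodot_{j\in\A_b^{(m)}}\bLambda_j\bigr)$, which has rank $K^B$ by (C1). By Lemma~\ref{lem:mixture}, the two mixtures have the same $K^B$ distinct components, with the same weights.

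Record each component as the list $x=(x_j)_{j\in[J]}$ of its one-item marginals. Let $\Omega$ be the set of these lists, and let $\mu(x)$ be the weight of $x$. Then there are bijections $\bz,\overline\bz:\Omega\to[K]^B$ with
\begin{equation}\label{eq:two}
x_j=\blambda_{j,\,z_{b(j)}(x)}=\overline\blambda_{j,\,\overline z_{\overline b(j)}(x)},
\qquad
\mu(x)=\phi(\bz(x))=\overline\phi(\overline\bz(x)).
\end{equation}
Changing $z_b$ alone changes $x$, and changes it only on $\A_b$. Hence $z_b(x)$ and the restriction of $x$ to $\A_b$ determine each other. The same holds for $\overline z_c(x)$ and the restriction of $x$ to $\overline\A_c$.

\subsubsection*{Step 2: The two partitions coincide}
Call $\A_b$ {\it row} $b$, call $\overline\A_c$ {\it column} $c$, and call their intersection {\it cell} $(b,c)$. The {\it value} of a cell at $x\in\Omega$ is the restriction of $x$ to it. Let $n_{bc}$ be the number of values that cell $(b,c)$ takes on $\Omega$; an empty cell takes one value.

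For $x,x'\in\Omega$, copying a row of $x'$ into $x$ gives an element of $\Omega$, since it only resets one label. The same is true of a column. If we copy row $b$ of $x'$ into $x$, and then copy column $c$ of the result into the original $x$, we have copied just cell $(b,c)$. Thus the cells take their values freely, and
\begin{equation}\label{eq:product}
\prod_{c}n_{bc}=K\ \text{ for every row }b,
\qquad
\prod_{b}n_{bc}=K\ \text{ for every column }c.
\end{equation}
A {\it move} $u$ at $x$ replaces the value of one cell by a specified different value, giving $x^u\in\Omega$. A move in cell $(b,c)$ changes $z_b$ and $\overline z_c$ and no other label. Moves in different cells can be combined, and we write $x^{uv}$ and $x^{uvw}$ for the results.

\begin{lemma}\label{lem:tie}
Let $u,v,w$ be moves at $x$ in three different columns, with $u$ and $w$ in row $b$ and $v$ in row $b'\ne b$. If $z_b=z_{b'}$ at $x$, then $z_b=z_{b'}$ at $x^{uvw}$.
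\end{lemma}

\begin{proof}
Let $\xi$ be $x$ or $x^w$. Starting from $\xi$, say that $u$ changes $z_b$ from $k$ to $k'$, and that $v$ changes $z_{b'}$ from $l$ to $l'$. Let $\beta_i$ be $\alpha_i$ plus the number of the other $B-2$ rows that have label $i$. With those rows fixed, \eqref{eq:model} shows that the weight of $(z_b,z_{b'})=(i,i')$ is proportional to $\beta_i\beta_{i'}\,g(i,i')$, where $g(i,i')=1+I(i=i')/\beta_i$. Therefore
\[
\OR(\xi):=\frac{\mu(\xi)\,\mu(\xi^{uv})}{\mu(\xi^u)\,\mu(\xi^v)}=\frac{g(k,l)\,g(k',l')}{g(k',l)\,g(k,l')}.
\]
If $k=l$ or $k'=l'$, then $k'\ne l$ and $k\ne l'$, so the last fraction exceeds $1$. Otherwise its numerator is $1$, and the fraction is at most $1$. That is,
\begin{equation}\label{eq:rows}
\OR(\xi)>1\iff z_b=z_{b'}\text{ at }\xi\text{ or at }\xi^{uv}.
\end{equation}
The moves $u$ and $v$ also lie in different columns $c$ and $c'$, so the same computation under $\overline\btheta$ gives
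\begin{equation}\label{eq:columns}
\OR(\xi)>1\iff \overline z_c=\overline z_{c'}\text{ at }\xi\text{ or at }\xi^{uv}.
\end{equation}
Now $\OR(x)>1$ by \eqref{eq:rows}. Since $w$ changes neither $\overline z_c$ nor $\overline z_{c'}$, \eqref{eq:columns} gives $\OR(x^w)>1$. But $w$ changes $z_b$ and not $z_{b'}$, so $z_b\ne z_{b'}$ at $x^w$. By \eqref{eq:rows}, $z_b=z_{b'}$ at $x^{uvw}$.
\end{proof}

We claim that no row has two cells with $n_{bc}>1$. Otherwise, renumber so that $n_{11},n_{12}\ge2$. By \eqref{eq:product}, $K$ is composite, so $K\ge4$ and, by hypothesis, $B\ge3$. Choose $x$ with $z_1=\cdots=z_B$, and moves $u,w$ at $x$ in cells $(1,1)$ and $(1,2)$. Fix a row $b\ge2$. By Lemma~\ref{lem:tie}, every move $v$ at $x$ in row $b$ and a column $c\ge3$ satisfies
\[
z_b(x^v)=z_1(x^{uw}).
\]
Different moves in a row lead to different labels, so there is at most one such $v$. Hence $\prod_{c\ge3}n_{bc}\le2$ for each $b\ge2$, and \eqref{eq:product} gives
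\begin{equation}\label{eq:count}
K^{B-2}=\prod_{b=1}^B\prod_{c=3}^B n_{bc}\le\frac{K}{n_{11}n_{12}}\cdot2^{B-1}\le K\cdot2^{B-3}.
\end{equation}
For $B\ge4$ this says $K\le2$, a contradiction.

For $B=3$, equality holds throughout \eqref{eq:count}, so $n_{11}=n_{12}=n_{23}=2$. Since $K\ne4$, also $n_{13}>1$. The same reasoning then applies to the other two pairs of columns, so every cell in rows $1$ and $2$ has exactly two values. Starting from $x$, for $c=1,2,3$ in turn, switch cell $(2,c)$ together with the two cells of row $1$ outside column $c$. By Lemma~\ref{lem:tie}, each round preserves $z_1=z_2$. In total, each cell of row $1$ is switched twice and each cell of row $2$ once. So $z_1$ returns to its initial value and $z_2$ does not. This contradiction proves the claim.

By the claim and \eqref{eq:product}, the matrix $(n_{bc})$ has exactly one entry $K$ in each row and each column, and its other entries are $1$. Renumber the columns so that the entries $K$ are on the diagonal. By (C2), every item lies in a cell with $n_{bc}>1$. Hence $\overline\A_b=\A_b$ for all $b$, that is, $\overline\V=\V$.

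\subsubsection*{Step 3: The profiles and Dirichlet parameters coincide}
Both $z_b$ and $\overline z_b$ now encode the restriction of $x$ to $\A_b$, so $\overline z_b=\sigma_b(z_b)$ for a permutation $\sigma_b$ of $[K]$. For $b\ne b'$, the first two Dirichlet moments give
\begin{equation}\label{eq:moments}
\mu(z_b=k)=\frac{\alpha_k}{\alpha_0},
\qquad
\frac{\mu(z_b=k,\,z_{b'}=l)}{\mu(z_b=k)\,\mu(z_{b'}=l)}=\frac{1+I(k=l)/\alpha_k}{1+1/\alpha_0},
\end{equation}
and the same formulas hold with bars on $z$ and $\alpha$. Since $\alpha_k<\alpha_0$, the ratio exceeds $1$ exactly when $k=l$. The ratio for $(z_b,z_{b'})=(k,k)$ is also the ratio for $(\overline z_b,\overline z_{b'})=(\sigma_b(k),\sigma_{b'}(k))$, so $\sigma_b(k)=\sigma_{b'}(k)$. After a single permutation of the profiles, therefore, $\overline\bz=\bz$, and \eqref{eq:two} gives $\overline\bLambda=\bLambda$. Finally, the ratio in \eqref{eq:moments} with $k\ne l$ gives $\overline\alpha_0=\alpha_0$, and the first formula gives $\overline\balpha=\balpha$. \qed

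\subsection*{S.2\quad Proof of Theorem~\ref{thm:sharp}}
We verify the settings of Section~\ref{sec:examples}. If a feature has $d\ge2$ values, the corresponding response distributions are the columns of the invertible matrix $\frac12\mathbf I_d+\frac1{2d}\mathbf 1\mathbf 1^\top$. This gives (C2). In every true or competing group, the features jointly determine the label. The Khatri--Rao product over the group at one visit thus consists of $K$ distinct columns of a Kronecker product of invertible matrices. This gives (C1), with $\A_b^{(m)}$ the items of group $b$ at visit $m$. In no setting is the competitor a relabeling of the true parameter, so it remains to show that the distributions agree.

In Setting I, the weights $\phi(k)=\alpha_k/\alpha_0$ are unchanged when $\balpha$ is doubled.

In Setting II, the components of both mixtures are indexed by the feature values $(a_1,a_2,a_3,a_4)$ read by the four symptoms. The true labels are $(a_1,a_2),(a_3,a_4)$, and the competing labels are $(a_1,a_4),(a_3,a_2)$. By \eqref{eq:model}, the weight in both models is
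\[
\frac{1+I(a_1=a_3,\ a_2=a_4)}{K(K+1)}.
\]

In Setting III, take symptom indices modulo $6$, coordinate indices modulo $3$, and sums of bits modulo $2$. Any two coordinates of a label are free, and the third is their sum. The components of both mixtures are therefore indexed by the feature values $(a_1,\ldots,a_6)\in\{0,1\}^6$. Let $\ell_s$ be the label whose coordinates $s$ and $s+1$ are $a_s$ and $a_{s+1}$. The true labels are $\ell_1,\ell_3,\ell_5$ and the competing labels are $\ell_2,\ell_4,\ell_6$. By \eqref{eq:model}, the weight of a triple of labels depends only on its number of equal pairs. So it suffices to show that $E=\{s:\ell_s=\ell_{s+2}\}$ has as many odd elements as even ones.

Put $e_s=a_s+a_{s+1}+a_{s+2}$. Coordinates $s+1$ and $s+2$ of $\ell_s$ are $(a_{s+1},\,a_s+a_{s+1})$, while those of $\ell_{s+2}$ are $(a_{s+2}+a_{s+3},\,a_{s+2})$. Hence $E=\{s:e_s=e_{s+1}=0\}$. Moreover, $e_s+e_{s+3}=a_1+\cdots+a_6$ for every $s$. If this sum is $0$, then $E$ is invariant under $s\mapsto s+3$, which reverses parity. If it is $1$, then $e_1\cdots e_6$ is a cyclic shift of $000111$ or of $010101$, so $E$ consists of two consecutive indices or is empty. In each case the odd and even elements of $E$ are equal in number. \qed

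\subsection*{S.3\quad Proof of Corollary~\ref{cor:generic}}
(a) When $\overline\V=\V$, Step 2 is unnecessary. Steps 1 and 3 use only (C1) and $B\ge2$.

(b) Beyond $B\ge2$, the restriction on $(B,K)$ was used only to prove the claim in Step 2. Here each row has a cell with $n_{bc}>K/2$, so the claim is immediate from \eqref{eq:product}.

(c) We use the polynomial argument of \citet{allman2009}. For a set $\A_b^{(m)}$, choose $K$ different response patterns on it, and let profile $k$ produce the $k$th pattern with probability one. The Khatri--Rao product then has $K$ distinct unit vectors as columns. Hence one of its $K\times K$ minors is a nonzero polynomial in the free entries of $\bLambda$, and vanishes only on a null set. Thus (C1) holds for almost every $\bLambda$. Also, for almost every $\bLambda$, each table has $K$ distinct columns. Part (b) now applies. \qed

\begin{thebibliography}{99}

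\bibitem[Allman et~al.(2009)]{allman2009}
Allman, E.~S., Matias, C., and Rhodes, J.~A. (2009).
Identifiability of parameters in latent structure models with many observed variables.
{\it The Annals of Statistics}, 37(6A):3099--3132.

\bibitem[Erosheva et~al.(2007)]{erosheva2007}
Erosheva, E.~A., Fienberg, S.~E., and Joutard, C. (2007).
Describing disability through individual-level mixture models for multivariate binary data.
{\it The Annals of Applied Statistics}, 1(2):502--537.

\bibitem[Gu(2025)]{gu2025}
Gu, Y. (2025).
Unfolding tensors to identify the graph in discrete latent bipartite graphical models.
arXiv:2501.10897.

\bibitem[Gu et~al.(2023)]{gu2023}
Gu, Y., Erosheva, E.~A., Xu, G., and Dunson, D.~B. (2023).
Dimension-grouped mixed membership models for multivariate categorical data.
{\it Journal of Machine Learning Research}, 24(88):1--49. Theorem numbers refer to arXiv:2109.11705.

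\bibitem[Harshman(1970)]{harshman1970}
Harshman, R.~A. (1970).
Foundations of the PARAFAC procedure: Models and conditions for an ``explanatory'' multimodal factor analysis.
{\it UCLA Working Papers in Phonetics}, 16:1--84.

\bibitem[Kang and Gu(2024)]{kang2024}
Kang, K. and Gu, Y. (2024).
A blockwise mixed membership model for multivariate longitudinal data: Discovering clinical heterogeneity and identifying Parkinson's disease subtypes.
arXiv:2410.01235.

\bibitem[Kir\'aly and Ziehe(2012)]{kiraly2012}
Kir\'aly, F.~J. and Ziehe, A. (2012).
Approximate rank-detecting factorization of low-rank tensors.
arXiv:1211.7369.

\bibitem[Kivva et~al.(2021)]{kivva2021}
Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. (2021).
Learning latent causal graphs via mixture oracles.
arXiv:2106.15563.

\bibitem[Koiran and Oliveira(2025)]{koiran2025}
Koiran, P. and Oliveira, R. (2025).
Tensor decomposition beyond uniqueness, with an application to the minrank problem.
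arXiv:2510.26587.

\bibitem[Kruskal(1977)]{kruskal1977}
Kruskal, J.~B. (1977).
Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics.
{\it Linear Algebra and its Applications}, 18(2):95--138.

\bibitem[Woodbury et~al.(1978)]{woodbury1978}
Woodbury, M.~A., Clive, J., and Garson, A. (1978).
Mathematical typology: A grade of membership technique for obtaining disease definition.
{\it Computers and Biomedical Research}, 11(3):277--298.

\end{thebibliography}

\end{document}
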